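# The Cost of Nonzero Targets and the Optimal Actuator Location for Stochastic Heat Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heat equation with spatially constant multiplicative noise is steered by a drift control on a set $G$ to within mean square error $\varepsilon$ of a target $y_1$. We determine how the least control energy $N_\varepsilon(G)$ grows as $\varepsilon\to0$. For a constant noise coefficient $a$, a deterministic target $y_1\in H^1_0$ and every $G$ of positive measure,
$$\varepsilon\log(1+N_\varepsilon(G))\to\frac{\pi a^2}{4}\int d_G^2\,y_1^2\,dx,$$
where $d_G$ is the essential distance to $G$ inside the domain. We extend this formula to bounded adapted coefficients and spatially regular random targets, assuming a power law for the covariance that remains to be compensated near the final time. The best locations of $n$ balls then solve a quantization problem in the limit. When only the volume of $G$ is prescribed, the power is one, the target takes values in $H^1_0$, and the limiting variance occupies more than that volume, the optimal energy is only of order $\log(1/\varepsilon)$. We find its exact constant and the limiting density of nearly optimal sets.

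## 1 Introduction

Let $w$ be a scalar Wiener process on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, let $\{\mathcal F_t\}$ be its augmented natural filtration, and let $T>0$. We write $L^2_{\mathcal F}(0,T;H)$ and $L^\infty_{\mathcal F}(0,T;H)$ for the square integrable and the bounded adapted processes with values in a Hilbert space $H$.

Throughout, $D\subset\mathbb R^d$ is a bounded connected open set of class $C^2$, and $A=\Delta$ has domain $H^2(D)\cap H^1_0(D)$. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(D)$, and $\|\cdot\|_G$ refers to $L^2(G)$. The space $\mathbb H=L^2(\Omega,\mathcal F_T;L^2(D))$ has inner product $\langle\cdot,\cdot\rangle=\mathbb E(\cdot,\cdot)$.

By $\operatorname{dist}$ we mean the infimum of the lengths of paths in $D$. This distance is bounded. For a measurable $G\subseteq D$ with $|G|>0$, let $d_G(x)$ be the distance from $x$ to the set of Lebesgue density points of $G$ in $D$. For open $G$ this is $\operatorname{dist}(x,G)$.

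Given $a\in L^\infty_{\mathcal F}(0,T;\mathbb R)$ and $y_0\in L^2(D)$, the controlled equation is
$$dy=Ay\,dt+\chi_Gu(t)\,dt+a(t)y\,dw(t),\qquad y(0)=y_0.\tag{1.1}$$
For a target $y_1\in\mathbb H$, the minimum norm control problem is
$$N_\varepsilon(G)=\inf\Big\{\mathbb E\int_0^T\|u\|^2dt\ :\ u\in L^2_{\mathcal F}(0,T;L^2(D)),\ \ \mathbb E\|y(T)-y_1\|^2\le\varepsilon\Big\}.\tag{1.2}$$

Yang and Zhong [23] define approximate controllability of (1.1) for arbitrary targets, and then study (1.2) and the location of $G$ for $y_1=0$. For that target $N_\varepsilon(G)$ stays bounded as $\varepsilon\to0$, by null controllability [22]. But the zero target is special, because the noise vanishes there. Near a nonzero deterministic target the noise keeps acting up to time $T$, also far from $G$. We ask what other targets cost, and where the actuator should be placed for them.

Write $Y(t)=\mathbb E[y_1|\mathcal F_t]=\mathbb Ey_1+\int_0^t\zeta\,dw$, and set
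$$f=\zeta-aY,\qquad S_\tau v=\mathbb E\int_{T-\tau}^T(f(t),v)f(t)\,dt\quad(v\in L^2(D)).$$
Thus $f$ is the difference between the noise that the target requires and the noise that the equation supplies. For $\gamma>0$ we use the following assumption.

**(H$_\gamma$)** As $\tau\to0$, the operators $\tau^{-\gamma}S_\tau$ converge in trace norm to an operator $R$.

We write $R=\sum_i(\cdot,g_i)g_i$ and $\rho=\sum_ig_i^2\in L^1(D)$. Then $\operatorname{tr}(\varphi R)=\int_D\varphi\rho\,dx$ for $\varphi\in L^\infty(D)$. Here are three examples.

- If $f(t)\to f_T$ in $\mathbb H$ as $t\uparrow T$, then (H$_1$) holds with $\rho=\mathbb Ef_T^2$.
- In particular, if $y_1$ is deterministic and $a$ is left continuous at $T$, then (H$_1$) holds with $\rho=\mathbb E[a(T)^2]\,y_1^2$.
- If $y_1=\chi_{\{w(T)>0\}}\varphi$ with $\varphi\in L^2(D)$, then $\zeta(t)$ is $\varphi$ times a scalar with second moment $(2\pi\sqrt{T^2-t^2})^{-1}$. Hence (H$_{1/2}$) holds with $\rho=\varphi^2/(\pi\sqrt{2T})$.

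**Theorem 1.1.** *Assume (H$_\gamma$) and $\mathbb E\|(-A)^{\gamma/4}y_1\|^2<\infty$. Then, for every $y_0\in L^2(D)$ and every measurable $G\subseteq D$ with $|G|>0$,*
$$\lim_{\varepsilon\to0}\varepsilon^{1/\gamma}\log\big(1+N_\varepsilon(G)\big)=\frac\pi4\Big(\int_Dd_G(x)^{2\gamma}\rho(x)\,dx\Big)^{1/\gamma}.$$

The mechanism is that noise arriving at time $T-\tau$ must be compensated within time $\tau$. Theorem 2.1 shows that energy $e^{k/\tau}$ achieves this, in the limit $\tau\to0$, exactly on the set $\{\frac\pi4d_G^2\le k\}$. The Gaussian decay of the heat kernel would suggest the smaller constant $\frac12$.

Approximate controllability of (1.1) goes back to Lü [14]. Recent results for space dependent analytic coefficients on the torus are in [13, 15]. Obstructions to reproducing an Itô integral exactly by a drift are studied in [2, 16]. For deterministic heat equations, upper bounds on the cost of approximate controllability, with unspecified constants, are given in [5, 19]. We know of no earlier result that identifies the rate of growth of (1.2), or its constant, for a stochastic heat equation.

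The closest deterministic literature concerns exact controls in short time. Miller [18] bounded their cost from below using the distance to $G$; see [3] for an extension and [4, 6] for one dimension. Laurent and Léautaud [12] showed that the exponential rate of the null control cost is not a universal multiple of the squared maximal distance. In Theorem 1.1, by contrast, the geometry enters only through $d_G$.

We borrow several tools from this literature. Transmutation between heat and waves is due to Kannai [11], and a control version appears in [18]. Phragmén–Lindelöf arguments for heat semigroups and control costs appear in [4, 21]. The splitting of a reachable state into two functions holomorphic in sectors is used in [9].

We turn to the location of the actuator, first for a fixed number of devices. Fix $n\ge1$ and $r>0$. Let $\mathcal X$ be the compact set of those $\mathbf x=(x_1,\dots,x_n)$ for which the open balls $B_r(x_i)$ are disjoint and contained in $D$. Assume $\mathcal X\ne\emptyset$, and put
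$$G_{\mathbf x}=\bigcup_iB_r(x_i),\qquad \mathcal Q(\mathbf x)=\int_D\big(\min_i\operatorname{dist}(x,x_i)-r\big)_+^{2\gamma}\rho(x)\,dx.$$

**Theorem 1.2.** *Under the assumptions of Theorem 1.1,*
$$\varepsilon^{1/\gamma}\log(1+N_\varepsilon(G_{\mathbf x}))\to\tfrac\pi4\mathcal Q(\mathbf x)^{1/\gamma}\quad\text{uniformly on }\mathcal X.$$
*If $N_\varepsilon(G_{\mathbf x_\varepsilon})\le2\inf_{\mathbf x\in\mathcal X}N_\varepsilon(G_{\mathbf x})$, then every cluster point of $\mathbf x_\varepsilon$ as $\varepsilon\to0$ minimizes $\mathcal Q$ on $\mathcal X$.*

Setting $r=0$ in $\mathcal Q$ gives the quantization error of $\rho$ [7]. For $\gamma=1$ and convex $D$ this is the $k$-means functional.

The answer changes completely when only the volume is prescribed. As in [23], fix $\alpha\in(0,1)$ and let
$$\mathcal W=\{G\subseteq D:|G|=\alpha|D|\},\qquad\Theta=\Big\{\theta\in L^\infty(D;[0,1]):\int_D\theta\,dx=\alpha|D|\Big\}.$$
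The relaxed cost $N_\varepsilon(\theta)$ is defined by replacing $\chi_G$ with $\theta^{1/2}$ in (1.1).

**Theorem 1.3.** *Assume (H$_1$), $y_1\in L^2(\Omega;H^1_0(D))$ and $|\{\rho>0\}|>\alpha|D|$. Choose $c>0$ so that $\theta^*=\min\{1,c\sqrt\rho\}$ belongs to $\Theta$. Then*
$$\lim_{\varepsilon\to0}\frac{\inf_{G\in\mathcal W}N_\varepsilon(G)}{\log(1/\varepsilon)}=\lim_{\varepsilon\to0}\frac{\inf_{\theta\in\Theta}N_\varepsilon(\theta)}{\log(1/\varepsilon)}=\int_{\{\rho>0\}}\frac{\rho}{\theta^*}\,dx.$$
*If $\theta_\varepsilon\in\Theta$ and $N_\varepsilon(\theta_\varepsilon)\le(1+o(1))\inf_{\mathcal W}N_\varepsilon$, then $\theta_\varepsilon\to\theta^*$ in the weak$^*$ topology of $L^\infty(D)$. This applies in particular to indicators of nearly optimal sets.*

For example, let $a\ne0$ be constant and let $y_1\in H^1_0(D)$ be deterministic, with $\alpha|D|\,\|y_1\|_{L^\infty}<\|y_1\|_{L^1}$. Then
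$$\inf_{G\in\mathcal W}N_\varepsilon(G)\sim\frac{a^2\|y_1\|_{L^1}^2}{\alpha|D|}\log\frac1\varepsilon,$$
and nearly optimal sets spread out with density proportional to $|y_1|$. Any fixed set that misses a ball on which $y_1\not\equiv0$ costs at least $e^{c'/\varepsilon}$ for small $\varepsilon$, with $c'>0$.

The square root rule has the form of Neyman's allocation in stratified sampling. For location problems with other criteria see [8, 17, 20]. We do not need the infimum over $\mathcal W$ to be attained.

Section 2 treats the deterministic Gramian. Section 3 reduces (1.2) to it and proves Theorem 1.1. Theorems 1.2 and 1.3 are proved in Section 4.

## 2 The deterministic Gramian in small time

For a bounded operator $L$ between Hilbert spaces and $\lambda>0$, we have the least squares identity
$$\min_u\big(\|Lu-g\|^2+\lambda\|u\|^2\big)=\big((I+\lambda^{-1}LL^*)^{-1}g,g\big).\tag{2.1}$$
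For $\theta\in L^\infty(D;[0,1])$ and $\tau\ge0$, define
$$\Lambda_\tau=\int_0^\tau e^{tA}\theta e^{tA}dt,\qquad P_\tau(\lambda)=(I+\lambda^{-1}\Lambda_\tau)^{-1}.$$
Then $0\le P_\tau(\lambda)\le I$, and $P_\tau(\lambda)$ decreases in $\tau$ and increases in $\lambda$. If $\eta=P_\tau(\lambda)g$, then
$$\|\eta\|^2+\lambda^{-1}(\Lambda_\tau\eta,\eta)=(g,\eta).\tag{2.2}$$
In this section $\theta=\chi_G$ with $|G|>0$.

**Theorem 2.1.** *Let $k>0$ satisfy $|\{\frac\pi4d_G^2=k\}|=0$, which excludes at most countably many values. As $\tau\to0$, the operator $P_\tau(e^{-k/\tau})$ converges strongly to multiplication by the indicator of $\{\frac\pi4d_G^2>k\}$.*

Put $\mathcal C(s)=\cos(s\sqrt{-A})$ and $p_t(s)=(4\pi t)^{-1/2}e^{-s^2/4t}$. Let $\Pi_\mu$ be the spectral projection of $-A$ on $[0,\mu^2]$. We use the following known facts.

- **(F1)** Transmutation [11]: $e^{tA}\mathcal C(s)=\int_{\mathbb R}p_t(s-r)\mathcal C(r)\,dr$. This follows from the spectral theorem, and holds also for the Laplacian on $\mathbb R^d$.
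- **(F2)** Finite speed of propagation: if $\eta=0$ outside $E$, then $\mathcal C(s)\eta=0$ on $\{\operatorname{dist}(\cdot,E)>|s|\}$.
- **(F3)** The Holmgren–John theorem [10]: if $\eta\in L^2(D)$ and $\mathcal C(s)\eta=0$ on a fixed ball around $x_0\in D$ for all $|s|<\ell$, then $\eta=0$ on $\{\operatorname{dist}(\cdot,x_0)<\ell\}$.
- **(F4)** Propagation of smallness [1, Theorem 4]: suppose $|\partial^\nu U|\le M|\nu|!\,r^{-|\nu|}$ on $B_{2r}$ for all multi-indices $\nu$, and $E\subset B_r$ has measure $|B_r|/2$. Then $\sup_{B_r}|U|\le C\big(|E|^{-1}\int_E|U|\big)^\vartheta M^{1-\vartheta}$, where $C$ and $\vartheta\in(0,1)$ depend only on $d$.
- **(F5)** The spectral inequality [1, Theorems 3 and 5]: there is $C_0=C_0(D,G)$ such that $\|\Pi_\mu v\|\le C_0e^{C_0\mu}\|\Pi_\mu v\|_G$ for all $\mu>0$ and $v\in L^2(D)$.

We first extend (F3) to measurable sets.

**Lemma 2.2.** *If $\eta\in L^2(D)$ and $\mathcal C(s)\eta=0$ a.e. on $G$ for all $|s|<\ell$, then $\eta=0$ a.e. on $\{d_G<\ell\}$.*

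*Proof.* Let $x_0\in D$ be a density point of $G$, and take $0<\delta<\ell$ with $B_{2\delta}(x_0)\subset D$. Fix $|s_0|<\ell-\delta$ and set $v=\mathcal C(s_0)\eta$. Since $2\mathcal C(s)\mathcal C(s_0)=\mathcal C(s+s_0)+\mathcal C(s-s_0)$, we have $\mathcal C(s)v=0$ on $G$ for $|s|<\delta$.

Extend $v$ by zero. For $|s|<\delta$, the function $\mathcal C(s)v$ agrees on $B_\delta(x_0)$ with the wave in $\mathbb R^d$ that has the same data. Let $U(t)$ be the heat evolution of $v$ in $\mathbb R^d$. By (F1),
$$\|U(t)\|_{G\cap B_\delta(x_0)}\le\|v\|\int_{|s|\ge\delta}p_t(s)\,ds\le e^{-\delta^2/4t}\|v\|.$$
The Gaussian formula shows that $U(t,\cdot)$ is entire, with $|U(t,x+ix')|\le Ct^{-d/4}e^{|x'|^2/4t}\|v\|$. By Cauchy's inequalities, the derivative bounds in (F4) hold with $M=Ct^{-d/4}e^{dr^2/4t}\|v\|$.

Choose $r$, independently of $s_0$, so small that $dr^2<\vartheta\delta^2$ and $|G\cap B_r(x_0)|\ge|B_r|/2$. Then (F4) gives $\sup_{B_r(x_0)}|U(t)|\to0$ as $t\to0$. Since $U(t)\to v$ in $L^2$, we obtain $v=0$ on $B_r(x_0)$.

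Now (F3) gives $\eta=0$ on $\{\operatorname{dist}(\cdot,x_0)<\ell-\delta\}$. As $x_0$ and $\delta$ vary, these open sets cover $\{d_G<\ell\}$. ∎

The two parts of the next lemma yield the two halves of Theorem 2.1. They use the same harmonic function, which is why the constants match.

**Lemma 2.3.** *Let $F$ be holomorphic in $\{\operatorname{Re}z>0\}$, and let $b>0$.*

1. *If $|F|\le1$ everywhere and $|F|\le e^{-b}$ on $(0,1]$, then $|F(x)|\le e^{-2b/(\pi x)}$ for $x>1$.*
2. *If $|F(z)|\le e^{b(\pi/2-\operatorname{Re}z)}$ everywhere and $|F|\le1$ on $(0,1]$, then $|F(x)|\le e^{-b\psi(x)}$ for $x>1$. Here $\psi(x)=\sqrt{x^2-1}-\arctan\sqrt{x^2-1}$ is positive and increasing.*

*Proof.* The function $\omega(z)=\sqrt{z^2-1}$ maps $\Sigma=\{\operatorname{Re}z>0\}\setminus(0,1]$ conformally onto the right half-plane. The difference $\omega(z)-z$ is bounded, and $\operatorname{Re}\omega\to0$ at finite boundary points. The harmonic function $h=\operatorname{Re}\arctan\omega$ takes values in $(0,\pi/2)$. It tends to $0$ on $(0,1]$ and to $\pi/2$ on $i\mathbb R\setminus\{0\}$.

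In the two cases consider, respectively,
$$\log|F|+b\big(1-\tfrac2\pi h\big)\qquad\text{and}\qquad\log|F|+b(\operatorname{Re}\omega-h).$$
Each function is subharmonic and bounded above in $\Sigma$. Each has nonpositive upper limit at every boundary point other than $0$ and $\infty$. By the Phragmén–Lindelöf principle each is nonpositive. This proves (2). For (1), note that $1-\frac2\pi h(x)=\frac2\pi\arcsin\frac1x\ge\frac2{\pi x}$ when $x>1$. ∎

**Lemma 2.4.** *Let $k>0$ and $\tau_j\to0$. Suppose that $\|\eta_j\|\le1$, that $(\Lambda_{\tau_j}\eta_j,\eta_j)\le e^{-k/\tau_j}$, and that $\eta_j\rightharpoonup\eta$. Then $\eta=0$ a.e. on $\{\frac\pi4d_G^2<k\}$.*

*Proof.* Take $\varphi\in L^2(D)$ vanishing outside $G$, with $\|\varphi\|\le1$ and $2\|A^{-1}\|\,\|\varphi\|\le1$. The function
$$F_j(z)=\big(A^{-1}(e^{zA}-I)\eta_j,\varphi\big)$$
is holomorphic and bounded by $1$ for $\operatorname{Re}z>0$. For $0<t\le\tau_j\le1$,
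$$|F_j(t)|=\Big|\int_0^t(e^{sA}\eta_j,\varphi)\,ds\Big|\le(\Lambda_{\tau_j}\eta_j,\eta_j)^{1/2}\le e^{-k/2\tau_j}.$$
Lemma 2.3(1), applied to $F_j(\tau_jz)$, gives $|F_j(t)|\le e^{-k/(\pi t)}$ for $t>\tau_j$.

Put $\ell=(4k/\pi)^{1/2}$ and $H(s)=(A^{-1}(\mathcal C(s)-I)\eta,\varphi)$. This function is even, bounded and of class $C^2$. Letting $j\to\infty$ and using (F1), we obtain
$$\Big|\int_{\mathbb R}p_t(s)H(s)\,ds\Big|\le e^{-\ell^2/4t}\qquad(t>0).$$
With $q=1/4t$ and $\widetilde H(\sigma)=H(\sqrt\sigma)/\sqrt\sigma$, this reads
$$\Big|\int_0^\infty e^{-q\sigma}\widetilde H(\sigma)\,d\sigma\Big|\le\sqrt{\pi/q}\;e^{-\ell^2q}.$$

It follows that the entire function $q\mapsto\int_0^{\ell^2}e^{q(\ell^2-\sigma)}\widetilde H(\sigma)\,d\sigma$ is bounded on the positive real axis. It is also bounded on $\{\operatorname{Re}q\le0\}$, and it has exponential type. By the Phragmén–Lindelöf principle in the two remaining quadrants it is bounded, hence constant. It tends to $0$ as $q\to-\infty$, so it vanishes.

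Thus $H=0$ on $(-\ell,\ell)$, and $(\mathcal C(s)\eta,\varphi)=H''(s)=0$ there. Since $\varphi$ is arbitrary, Lemma 2.2 applies. ∎

**Lemma 2.5.** *Let $k,\ell>0$ with $\frac\pi4\ell^2>k$. There is $c>0$ such that the following holds for all small $\tau$. If*
$$v=\int_0^\tau e^{tA}\chi_Gu(t)\,dt,\qquad\|v\|\le1,\qquad\int_0^\tau\|u\|^2dt\le e^{k/\tau},$$
*then $\|v\|_{\{d_G>\ell\}}\le4e^{-c/\tau}$.*

*Proof.* Let $\|\eta\|\le1$ with $\eta=0$ outside $\{d_G>\ell\}$, and set $H(t,r)=(\mathcal C(r)\eta,\chi_Gu(t))$. This function is even in $r$ and bounded by $\|u(t)\|$. By (F2) it vanishes for $|r|<\ell$. For $|\arg z|<\pi/4$ define
$$\Phi(z)=\int_0^\tau\!\!\int_0^\infty p_t(z+r)H(t,\ell+r)\,dr\,dt.$$
In this sector $|p_t(z+r)|\le e^{-\operatorname{Re}(z^2)/4\tau}p_t(r)$ for $r\ge0$ and $t\le\tau$. Therefore $\Phi$ is holomorphic and, for $\tau\le1$,
$$|\Phi(z)|\le\exp\frac{2k-\operatorname{Re}(z^2)}{4\tau}.\tag{2.3}$$
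By (F1),
$$\Phi(\ell-s)+\Phi(\ell+s)=(\mathcal C(s)\eta,v)\qquad(|s|<\ell).\tag{2.4}$$

Let $\ell_0=(4k/\pi)^{1/2}<\ell$ and $M=\max\{1,\sup_{(0,\ell_0]}|\Phi|\}$, which is finite. By (2.3), Lemma 2.3(2) applies to $\Phi(\ell_0\sqrt z)/M$ with $b=\ell_0^2/4\tau$. It gives
$$|\Phi(x)|\le Me^{-c/\tau}\quad(x\ge\ell),\qquad c=\tfrac14\ell_0^2\,\psi(\ell^2/\ell_0^2).$$
The right side of (2.4) has modulus at most $1$. Taking $s=\ell-x$ with $0<x\le\ell_0$, we find $M\le1+Me^{-c/\tau}$. Hence $M\le2$ for small $\tau$. Finally, (2.4) at $s=0$ gives $|(\eta,v)|=2|\Phi(\ell)|\le4e^{-c/\tau}$. ∎

*Proof of Theorem 2.1.* Let $\|g\|=1$ and $\eta_\tau=P_\tau(e^{-k/\tau})g$. Then $\|\eta_\tau\|\le1$ and $\|g-\eta_\tau\|\le1$. By (2.2), $(\Lambda_\tau\eta_\tau,\eta_\tau)\le e^{-k/\tau}$. Lemma 2.4 shows that every weak cluster point of $\eta_\tau$ vanishes on $\{\frac\pi4d_G^2<k\}$.

Next, with $u(t)=e^{k/\tau}\chi_Ge^{tA}\eta_\tau$ we have
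$$g-\eta_\tau=\int_0^\tau e^{tA}\chi_Gu(t)\,dt,\qquad\int_0^\tau\|u\|^2dt=e^{2k/\tau}(\Lambda_\tau\eta_\tau,\eta_\tau)\le e^{k/\tau}.$$
Lemma 2.5 shows that every weak cluster point equals $g$ on $E=\{\frac\pi4d_G^2>k\}$. Hence $\eta_\tau\rightharpoonup\chi_Eg$. The convergence is strong because $\|\eta_\tau\|^2\le(g,\eta_\tau)\to\|\chi_Eg\|^2$. ∎

We also need a rate when $k$ is large.

**Lemma 2.6.** *There are $k_0,c_0>0$, depending only on $D$ and $G$, such that for all large $K$, all $\tau\ge k_0/K$ and all $g\in L^2(D)$,*
$$(P_\tau(e^{-K})g,g)\le2e^{-K/4}\|g\|^2+2\|(I-\Pi_{c_0K})g\|^2.$$

*Proof.* Take $k_0=64C_0^2$ and $c_0=1/(24C_0)$. By monotonicity we may assume $\tau=k_0/K$. Put $\nu=c_0K$ and $\mu=3\nu$, so that $\tau\mu^2=K$ and $\tau\nu^2+C_0\mu\le K/4$.

Let $\eta=P_\tau(e^{-K})g$. For $t\in[\tau/2,\tau]$ we have $\|(I-\Pi_\mu)e^{tA}\eta\|\le e^{-K/2}\|\eta\|$, so (F5) gives
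$$\|\Pi_\nu\eta\|\le e^{\tau\nu^2}\|\Pi_\mu e^{tA}\eta\|\le C_0e^{K/4}\big(\|e^{tA}\eta\|_G+e^{-K/2}\|\eta\|\big).$$
Square, average over $t$, and use (2.2). For large $K$,
$$\|\Pi_\nu\eta\|^2\le CKe^{-K/2}(g,\eta)\le e^{-K/4}(g,\eta).$$
Since also $\|\eta\|^2\le(g,\eta)$, we obtain
$$(g,\eta)=(g,\Pi_\nu\eta)+((I-\Pi_\nu)g,\eta)\le\big(e^{-K/8}\|g\|+\|(I-\Pi_\nu)g\|\big)(g,\eta)^{1/2}.$$
The claim follows. ∎

## 3 Asymptotics of the minimum norm

We now allow any $\theta\in L^\infty(D;[0,1])$. Let $\bar a=\|a\|_{L^\infty}$, and set
$$\mathcal E(t)=\exp\Big(\int_0^ta\,dw-\frac12\int_0^ta^2ds\Big),\qquad\Gamma_t=\frac{\mathcal E(T)}{\mathcal E(t)},\qquad\kappa_t=\mathbb E[\Gamma_t^2|\mathcal F_t].$$
Since $a$ is bounded,
$$\mathbb E[\Gamma_t|\mathcal F_t]=1,\qquad1\le\kappa_t\le e^{\bar a^2(T-t)}.\tag{3.1}$$
By Itô's formula, $y/\mathcal E$ solves a heat equation path by path. Hence $y(T)-y_1=\mathbf Lu-\xi$, where
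$$\mathbf Lu=\int_0^T\Gamma_te^{(T-t)A}\theta^{1/2}u(t)\,dt,\qquad\xi=y_1-\Gamma_0e^{TA}y_0.$$
The operator $\mathbf L$ is bounded from $L^2_{\mathcal F}(0,T;L^2(D))$ to $\mathbb H$, and
$$(\mathbf L^*\eta)(t)=\theta^{1/2}e^{(T-t)A}\,\mathbb E[\Gamma_t\eta|\mathcal F_t].$$

We study (1.2) through the usual penalized problem. By (2.1), its value is
$$V_\theta(\lambda)=\min_u\Big(\mathbb E\|y(T)-y_1\|^2+\lambda\,\mathbb E\int_0^T\|u\|^2dt\Big)=\big\langle(I+\lambda^{-1}\mathbf{LL}^*)^{-1}\xi,\xi\big\rangle.$$
Directly from the definitions,
$$N_\varepsilon(\theta)\ge\frac{V_\theta(\lambda)-\varepsilon}{\lambda},\qquad\text{and}\qquad N_\varepsilon(\theta)\le\frac{V_\theta(\lambda)}\lambda\ \text{ whenever }V_\theta(\lambda)\le\varepsilon.\tag{3.2}$$

By (3.1), the spaces $\mathbb H_t=\{\Gamma_t\varphi:\varphi\in L^2(\Omega,\mathcal F_t;L^2(D))\}$ are closed in $\mathbb H$. They increase with $t$, and $\mathbb H_T=\mathbb H$. The orthogonal projection onto $\mathbb H_t$ is
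$$Q_t\eta=\Gamma_t\kappa_t^{-1}\,\mathbb E[\Gamma_t\eta|\mathcal F_t].$$
It commutes with every bounded operator on $L^2(D)$. To a partition $0=\tau_0<\tau_1<\dots<\tau_m\le T$ we attach the orthogonal vectors
$$\xi_j=(Q_{T-\tau_{j-1}}-Q_{T-\tau_j})\xi,\qquad1\le j\le m.$$

**Lemma 3.1.** *For every such partition and every $\lambda>0$,*
$$\sum_{j=1}^m\big\langle P_{\tau_j}(e^{-\bar a^2\tau_m}\lambda)\xi_j,\xi_j\big\rangle\le V_\theta(\lambda)\le\sum_{j=1}^m\big\langle P_{\tau_{j-1}}(\lambda)\xi_j,\xi_j\big\rangle+\big\langle P_{\tau_m}(\lambda)\xi,\xi\big\rangle.\tag{3.3}$$

*Proof.* The formula for $Q_t$ gives
$$\|Q_t\theta^{1/2}e^{(T-t)A}\eta\|_{\mathbb H}^2=\mathbb E\big[\kappa_t^{-1}\|(\mathbf L^*\eta)(t)\|^2\big].$$
By (3.1), we therefore have the operator inequalities
$$\int_0^TQ_{T-s}\,e^{sA}\theta e^{sA}ds\le\mathbf{LL}^*\le\int_0^Te^{\bar a^2s}Q_{T-s}\,e^{sA}\theta e^{sA}ds.$$
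Put $Q^j=Q_{T-\tau_{j-1}}-Q_{T-\tau_j}$ for $j\le m$, and $Q^{m+1}=Q_{T-\tau_m}$. These projections are mutually orthogonal, sum to $I$, and commute with both integrands.

On the range of $Q^j$, the projection $Q_{T-s}$ is the identity for $s\le\tau_{j-1}$. If $j\le m$, it is zero there for $s\ge\tau_j$. Consequently
$$\sum_{j=1}^{m+1}\Lambda_{\tau_{j-1}}Q^j\le\mathbf{LL}^*\le e^{\bar a^2\tau_m}\sum_{j=1}^m\Lambda_{\tau_j}Q^j+e^{\bar a^2T}\Lambda_TQ^{m+1}.$$
Apply the order reversing map $X\mapsto(I+\lambda^{-1}X)^{-1}$, which acts block by block on the outer operators. In the lower bound for $V_\theta$, discard the last block. In the upper bound, use $P_{\tau_m}(\lambda)Q^{m+1}\le P_{\tau_m}(\lambda)$. ∎

**Lemma 3.2.** *Assume (H$_\gamma$). There is a nondecreasing function $\varpi$ with $\varpi(0+)=0$ such that, for every partition and every bounded operator $B$ on $L^2(D)$,*
$$\big|\langle B\xi_j,\xi_j\rangle-(\tau_j^\gamma-\tau_{j-1}^\gamma)\operatorname{tr}(BR)\big|\le\|B\|\,\tau_j^\gamma\,\varpi(\tau_j).$$

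*Proof.* Let $s=T-\tau$, and put $\xi^\tau=(I-Q_s)\xi$ and $M_\tau=\int_s^Tf\,dw$. We claim that
$$\|\xi^\tau-M_\tau\|_{\mathbb H}\le C\sqrt\tau\,\|M_\tau\|_{\mathbb H}.\tag{3.4}$$

The process $X(t)=Y(t)-\mathcal E(t)\mathcal E(s)^{-1}Y(s)$ satisfies $dX=(f+aX)\,dw$ and $X(s)=0$. Gronwall's inequality gives $\mathbb E\|X(t)\|^2\le C\|M_\tau\|_{\mathbb H}^2$ on $[s,T]$. Hence
$$\|X(T)-M_\tau\|_{\mathbb H}^2=\mathbb E\int_s^Ta^2\|X\|^2dt\le C\tau\|M_\tau\|_{\mathbb H}^2.$$
For square integrable $\mathcal F_s$-measurable $\varphi$, (3.1) gives
$$|\langle M_\tau,\Gamma_s\varphi\rangle|=|\langle M_\tau,(\Gamma_s-1)\varphi\rangle|\le(e^{\bar a^2\tau}-1)^{1/2}\|M_\tau\|_{\mathbb H}\|\Gamma_s\varphi\|_{\mathbb H}.$$
Thus $\|Q_sM_\tau\|_{\mathbb H}\le C\sqrt\tau\|M_\tau\|_{\mathbb H}$. Since $\xi-X(T)\in\mathbb H_s$, we have
$$\xi^\tau-M_\tau=(I-Q_s)(X(T)-M_\tau)-Q_sM_\tau,$$
and (3.4) follows.

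By the Itô isometry, $\langle BM_\tau,M_\tau\rangle=\operatorname{tr}(BS_\tau)$. So (3.4) and (H$_\gamma$) give
$$\langle B\xi^\tau,\xi^\tau\rangle=\tau^\gamma\operatorname{tr}(BR)+o(\tau^\gamma),$$
uniformly for $\|B\|\le1$. Because $B$ commutes with the projections, $\langle B\xi_j,\xi_j\rangle$ is the difference of the left sides at $\tau=\tau_j$ and $\tau=\tau_{j-1}$. ∎

*Proof of Theorem 1.1.* Write $V=V_{\chi_G}$, and set
$$h(k)=\int_{\{\frac\pi4d_G^2>k\}}\rho\,dx,\qquad\mathcal I=\int_0^\infty h(k)\,d(k^\gamma)=\int_D\big(\tfrac\pi4d_G^2\big)^\gamma\rho\,dx.$$
We first show that
$$K^\gamma V(e^{-K})\to\mathcal I\qquad(K\to\infty).\tag{3.5}$$

Fix $\bar s>\max\{k_0,\frac\pi4\sup d_G^2\}$. Choose $0=s_0<s_1<\dots<s_m=\bar s$ so that Theorem 2.1 applies to $s_1,\dots,s_m$, and let $\tau_j=s_j/K$. Then $e^{-K}=e^{-s_j/\tau_j}$ for $j\ge1$. Since $R$ is of trace class, Theorem 2.1 yields
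$$\operatorname{tr}\big(P_{\tau_j}(e^{-K})R\big)\to h(s_j)\qquad(1\le j\le m).$$
The assumption on $y_1$ implies $\mathbb E\|(-A)^{\gamma/4}\xi\|^2<\infty$. By Lemma 2.6,
$$\langle P_{\tau_m}(e^{-K})\xi,\xi\rangle\le2e^{-K/4}\|\xi\|_{\mathbb H}^2+2(c_0K)^{-\gamma}\,\mathbb E\|(I-\Pi_{c_0K})(-A)^{\gamma/4}\xi\|^2=o(K^{-\gamma}).$$
Lemmas 3.1 and 3.2 now give
$$\limsup_{K\to\infty}K^\gamma V(e^{-K})\le s_1^\gamma\operatorname{tr}R+\sum_{j=2}^mh(s_{j-1})(s_j^\gamma-s_{j-1}^\gamma),$$
$$\liminf_{K\to\infty}K^\gamma V(e^{\bar a^2T-K})\ge\sum_{j=1}^mh(s_j)(s_j^\gamma-s_{j-1}^\gamma).$$
Shifting $K$ by the constant $\bar a^2T$ does not change the lower limit. The function $h$ is monotone and vanishes beyond $\bar s$, so both right sides tend to $\mathcal I$ as the mesh tends to zero. This proves (3.5).

Now fix $b>0$ and take $\lambda=\exp(-b\,\varepsilon^{-1/\gamma})$. By (3.5), $V(\lambda)/\varepsilon\to\mathcal I\,b^{-\gamma}$. If $b>\mathcal I^{1/\gamma}$, then (3.2) gives $N_\varepsilon(G)\le\varepsilon/\lambda$ for small $\varepsilon$. If $b<\mathcal I^{1/\gamma}$, it gives $N_\varepsilon(G)\ge c\,\varepsilon/\lambda$ for small $\varepsilon$, with $c>0$. Taking logarithms and letting $b\to\mathcal I^{1/\gamma}$ proves the theorem. When $\mathcal I=0$, only the upper bound is needed. ∎

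**Remark 3.3.** The spatial regularity of $y_1$ was used only for the upper bound. The lower bound in Theorem 1.1 holds under (H$_\gamma$) alone.

## 4 Asymptotically optimal actuator location

*Proof of Theorem 1.2.* Let $\varepsilon_j\to0$ and $\mathbf x^j\to\mathbf x$ in $\mathcal X$. For $0<\delta<r$ put
$$G^\pm=\{x\in D:\min_i\operatorname{dist}(x,x_i)<r\pm\delta\}.$$
Then $d_{G^\pm}=(\min_i\operatorname{dist}(\cdot,x_i)-r\mp\delta)_+$. For large $j$ we have $G^-\subseteq G_{\mathbf x^j}\subseteq G^+$, and hence
$$N_{\varepsilon_j}(G^+)\le N_{\varepsilon_j}(G_{\mathbf x^j})\le N_{\varepsilon_j}(G^-).$$
Apply Theorem 1.1 to $G^\pm$ and let $\delta\to0$. We obtain
$$\varepsilon_j^{1/\gamma}\log(1+N_{\varepsilon_j}(G_{\mathbf x^j}))\to\tfrac\pi4\mathcal Q(\mathbf x)^{1/\gamma}.$$
Since $\mathcal X$ is compact and $\mathcal Q$ is continuous, the convergence is uniform. The statement on cluster points follows, because $\varepsilon^{1/\gamma}\log2\to0$. ∎

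For the rest of the section the assumptions of Theorem 1.3 are in force. Define
$$J(\theta)=\int_{\{\rho>0\}}\frac\rho\theta\,dx\in(0,\infty],\qquad J^*=\inf_\Theta J.$$
The constant density $\alpha$ shows that $J^*<\infty$. We apply (3.3) with geometric partitions, so that every scale contributes the same amount.

**Lemma 4.1.** *If $\varepsilon_n\to0$ and $\theta_n\to\theta$ weak$^*$ in $\Theta$, then*
$$\liminf_{n\to\infty}\frac{N_{\varepsilon_n}(\theta_n)}{\log(1/\varepsilon_n)}\ge J(\theta).$$

*Proof.* Fix $\delta>0$ and $q>1$. Let $\tau_j=q^{j-1}\varepsilon_n/\delta$ for $1\le j\le m$, where $m$ is the largest index with $\tau_m\le1/\log(1/\varepsilon_n)$. Then $\tau_m\to0$ and $m\sim\log(1/\varepsilon_n)/\log q$.

Form $\Lambda_\tau$ with the density $\theta_n$, and put $\Psi_\tau=(\delta I+\Lambda_\tau/\tau)^{-1}$, so that $\|\Psi_\tau\|\le1/\delta$. For $g,\varphi\in L^2(D)$ and $0<\tau\le\tau_m$,
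$$\begin{aligned}(\Psi_\tau g,g)&\ge2(g,\varphi)-\delta\|\varphi\|^2-\tau^{-1}(\Lambda_\tau\varphi,\varphi)\\&\ge2(g,\varphi)-\int_D(\delta+\theta_n)\varphi^2dx-2\|\varphi\|\,\|e^{\tau_mA}\varphi-\varphi\|.\end{aligned}$$
Take $g=g_i$ and $\varphi=g_i/(\delta+\theta)$. Fatou's lemma for the sum over $i$ gives
$$\liminf_{n\to\infty}\ \inf_{0<\tau\le\tau_m}\operatorname{tr}(\Psi_\tau R)\ge\int_D\frac\rho{\delta+\theta}\,dx.$$

Let $\lambda'=e^{-\bar a^2\tau_m}\varepsilon_n$. Since $\lambda'\le\delta\tau_j$, we have $P_{\tau_j}(\lambda')\ge(\lambda'/\tau_j)\Psi_{\tau_j}$. By Lemmas 3.1 and 3.2,
$$\frac{V_{\theta_n}(\varepsilon_n)}{\varepsilon_n}\ge e^{-\bar a^2\tau_m}\sum_{j=2}^m\frac{\langle\Psi_{\tau_j}\xi_j,\xi_j\rangle}{\tau_j}\ge(m-1)\Big[\Big(1-\frac1q\Big)\int_D\frac\rho{\delta+\theta}\,dx-o(1)\Big].$$
By (3.2), the left side is at most $N_{\varepsilon_n}(\theta_n)+1$. Divide by $\log(1/\varepsilon_n)$, and let $n\to\infty$, then $q\downarrow1$, then $\delta\downarrow0$. ∎

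**Lemma 4.2.** *We have*
$$\limsup_{\lambda\to0}\frac{\inf_{G\in\mathcal W}V_{\chi_G}(\lambda)}{\lambda\log(1/\lambda)}\le J^*.$$

*Proof.* Fix $q>1$ and a density $\theta\in\Theta$ that is bounded below by a positive constant.

Indicators of sets in $\mathcal W$ are weak$^*$ dense in $\Theta$. Since $e^{tA}$ is compact for $t>0$, weak$^*$ convergence of densities implies norm convergence of each $\Lambda_\tau$, and hence of each $P_\tau(\lambda)$. Therefore the right side of (3.3), formed with $\theta$, is also an upper bound for $\inf_{\mathcal W}V_{\chi_G}(\lambda)$. We estimate it.

For $g\in H^1_0(D)$, define $u$ on $(0,\tau)$ by
$$\theta^{1/2}u(t)=\tau^{-1}e^{tA}g-2(1-t/\tau)Ae^{tA}g.$$
Then $e^{tA}\theta^{1/2}u(t)=-\frac d{dt}\big[(1-t/\tau)e^{2tA}g\big]$, so $\int_0^\tau e^{tA}\theta^{1/2}u\,dt=g$. Also $\int_0^\infty\|Ae^{tA}g\|^2dt=\frac12\|\nabla g\|^2$. Inserting $u$ in (2.1) and using Young's inequality, we obtain
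$$\lambda^{-1}(P_\tau(\lambda)g,g)\le\frac q\tau(\Xi_\tau g,g)+C_{q,\theta}\|\nabla g\|^2,\qquad\Xi_\tau=\frac1\tau\int_0^\tau e^{tA}\theta^{-1}e^{tA}dt.\tag{4.1}$$
The operators $\Xi_\tau$ are uniformly bounded, and $\operatorname{tr}(\Xi_\tau R)\to J(\theta)$ as $\tau\to0$.

Let $\tau_j=q^{j-1}\lambda$ for $1\le j\le m$, where $m$ is the largest index with $\tau_m\le(\log(1/\lambda))^{-1/2}$. Then $m\sim\log(1/\lambda)/\log q$.

On the right side of (3.3), the term $j=1$ equals $\|\xi_1\|_{\mathbb H}^2$, which is $O(\lambda)$ by Lemma 3.2. The final term is $O(\lambda\sqrt{\log(1/\lambda)})$ by (4.1). Since the $Q_t$ commute with the spectral projections of $A$,
$$\sum_j\mathbb E\|\nabla\xi_j\|^2\le\mathbb E\|\nabla\xi\|^2<\infty.$$
By (4.1) and Lemma 3.2, the remaining terms sum to at most
$$\lambda\sum_{j=2}^m\frac q{\tau_{j-1}}\langle\Xi_{\tau_{j-1}}\xi_j,\xi_j\rangle+O(\lambda)\le\lambda m\big[q(q-1)J(\theta)+o(1)\big].$$
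Letting $\lambda\to0$ and then $q\downarrow1$ bounds the upper limit in the lemma by $J(\theta)$.

For arbitrary $\theta\in\Theta$, apply this to $\theta_\delta=(1-\delta)\theta+\delta\alpha\in\Theta$. Since $J(\theta_\delta)\le J(\theta)/(1-\delta)$, letting $\delta\to0$ completes the proof. ∎

*Proof of Theorem 1.3.* The function $c\mapsto\int_D\min\{1,c\sqrt\rho\}\,dx$ is continuous, with limits $0$ and $|\{\rho>0\}|$ at $0$ and $\infty$. So the required $c$ exists. For a.e. $x$, the number $\theta^*(x)$ is the unique minimizer of $t\mapsto\rho(x)/t+t/c^2$ on $[0,1]$, with the convention $0/0=0$. Integrating over $D$ shows that $\theta^*$ is the unique minimizer of $J$ on $\Theta$.

Take $\lambda=\varepsilon/\log^2(1/\varepsilon)$. By Lemma 4.2 there are sets $G_\varepsilon\in\mathcal W$ with
$$V_{\chi_{G_\varepsilon}}(\lambda)\le(J^*+o(1))\,\lambda\log(1/\lambda).$$
The right side is at most $\varepsilon$ for small $\varepsilon$. Hence (3.2) gives
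$$\inf_\Theta N_\varepsilon\le\inf_{\mathcal W}N_\varepsilon\le(J^*+o(1))\log(1/\varepsilon).$$
Since $\Theta$ is weak$^*$ sequentially compact, Lemma 4.1 gives the matching lower bound for $\inf_\Theta N_\varepsilon$. This proves both limits.

Finally, let $\theta_\varepsilon$ be as in the statement. By Lemma 4.1, every weak$^*$ cluster point $\theta$ satisfies $J(\theta)\le J^*$, and so equals $\theta^*$. By compactness, $\theta_\varepsilon\to\theta^*$. ∎
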